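# The Complexity of Finite-Horizon Markov Decision Processes with Few Indistinguishable States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study time-dependent memoryless policies for Markov decision processes (MDPs) whose deterministic observation function is nearly one-to-one. Transitions and rewards are given by tables and do not depend on time, and the horizon is the number of states. Suppose that the number of states exceeds the number of observations by a fixed amount $d=|\mathcal S|-|\mathcal O|\ge1$. For nonnegative rewards and every $0<\varepsilon\le1$, the optimal such policy can be approximated in polynomial time within a factor $|\mathcal S|^{d+\varepsilon}$, but not within $|\mathcal S|^{d-\varepsilon}$ unless P = NP. Both bounds hold however the indistinguishable states are grouped. For unrestricted rewards, the existence of such a policy with positive performance is NP-complete already when a single pair of states is indistinguishable.

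Topics: computational complexity, approximation algorithms, planning under uncertainty.

## 1 Introduction

In a Markov decision process (MDP), an agent steers a random system for $H$ steps and collects rewards. With deterministic observations, it sees a fixed function of the current state. A *time-dependent* policy chooses an action from the current observation and the time. If the observation function is one-to-one, dynamic programming finds the best such policy. For general observation functions the problem is NP-hard.

Goldsmith, Lusena and Mundhenk [5] classify these problems by policy, observation and reward, and they call an MDP partially observable as soon as its observation function fails to be a bijection. We ask how close to a bijection their hardness results can be pushed. The natural distance is the *deficiency* $d=|\mathcal S|-|\mathcal O|$. Deficiency 1 means that two states look alike and all others are recognized.

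For every fixed $d\ge1$ and time-dependent policies we prove the following.

- With unrestricted rewards, policy existence is NP-complete.
- With nonnegative rewards, approximation within $H^{d-\varepsilon}$ is NP-hard.
- With nonnegative rewards, an algorithm running in time polynomial in the MDP and in $H$ comes within $O(H^{d+\varepsilon})$ even of an agent that sees the state.

The exponent therefore depends on $d$ alone. Three indistinguishable pairs give the same threshold as one indistinguishable quadruple.

The upper bound needs transitions and rewards that are independent of time, as they are in [5]. Otherwise a single pair could force the agent to guess a fresh hidden bit at every step and pay it only at the end, for a loss exponential in $H$.

Papadimitriou and Tsitsiklis [9] proved NP-completeness for unobservable MDPs, and Littman [6] proved NP-hardness for stationary policies under partial observation. For time-dependent policies, the question whether positive performance is possible is NP-complete with unrestricted rewards and NL-complete with nonnegative rewards [5, Theorems 4.11 and 3.12]; see also [8]. Lusena, Goldsmith and Mundhenk [7] ruled out constant-factor approximation for unobservable MDPs with nonnegative rewards. Burago, de Rougemont and Slissenko [3] showed that even very weak approximation is NP-hard in the unobservable case. They also studied history-dependent policies when each observation is shared by boundedly many states, and obtained both NP-hardness and polynomial-time approximations. Bovy et al. [2] recently showed that time-dependent policies remain NP-hard when the state is revealed with positive probability.

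None of these results fixes the total number of indistinguishable states. That restriction has been studied for learning hidden Markov models [11], but we know of no earlier approximation threshold for planning under it.

Our reduction takes the test of a random clause from [5, 9] and its repetition from [7]. The new difficulty is that all tests must share a constant number of indistinguishable states, while the agent controls their timing. Our algorithm is a quantitative form of the cycle cutting behind the NL bounds of [5]. Its analysis uses devices reminiscent of Simon's factorizations [10] and of the Freidlin–Wentzell hierarchy of cycles [4], but no result from either.

The table lists the results for fixed $d\ge1$. Section 2 gives the definitions, Section 3 the two main constructions, and Sections 4 and 5 their consequences.

| policy | horizon | reward | result | theorem |
|---|---|---|---|---|
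| time-dependent | $H$, unary | + | $O(H^{d+\varepsilon})$-approximable | 3.1 |
| time- vs. history-dependent | $H$ | + | worst ratio of values is $H^{d+o(1)}$ | 3.6 |
| time-dependent | $\lvert\mathcal S\rvert$ | −/+ | NP-complete | 4.1 |
| time-dependent | $\lvert\mathcal S\rvert$ | + | $\lvert\mathcal S\rvert^{d-\varepsilon}$-approximation is NP-hard | 5.1 |

## 2 Definitions and Preliminaries

### 2.1 Markov Decision Processes

An MDP is a tuple $M=(\mathcal S,s_0,\mathcal A,\mathcal O,t,o,r)$ with finite sets of states, actions and observations, and an initial state $s_0$. Action $a$ in state $s$ earns $r(s,a)$ and leads to $s'$ with probability $t(s,a,s')$. The observation function $o:\mathcal S\to\mathcal O$ is onto. All functions are given by tables, with rational probabilities and rewards.

A *class* is a set $o^{-1}(\omega)$ with at least two elements. Its members are *aliased*, and all other states are *visible*. The *shape* of $M$ is the multiset of its class sizes. We write $U$ for the set of aliased states, $u=|U|$, and $k$ for the number of classes. Thus $d=u-k$ and $u\le2d$.

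For $K\subseteq U$ let $\operatorname{def}(K)=|K|-|o(K)|$, and call $K$ *clean* if $\operatorname{def}(K)=0$. This function is monotone. For disjoint sets,
$$\operatorname{def}(K\cup K')=\operatorname{def}(K)+\operatorname{def}(K')+|o(K)\cap o(K')|.\tag{1}$$

### 2.2 Policies and Performances

Write $[H]=\{1,\dots,H\}$. A *trajectory* is a sequence of states $\sigma_1\dots\sigma_T$ with $\sigma_1=s_0$ and $T\in[H]$. A *time-dependent policy* maps $\mathcal O\times[H]$ to $\mathcal A$. A *history-dependent policy* maps sequences of observations to $\mathcal A$. The *performance* of a policy is the expected total reward of its first $H$ actions.

Let $\mathrm{val}_t$ and $\mathrm{val}_h$ be the optimal performances of these two kinds of policy, and let $\mathrm{val}_f$ be the optimum when the state is fully observed. The last is attained by a policy $\pi^*:\mathcal S\times[H]\to\mathcal A$, and $\mathrm{val}_t\le\mathrm{val}_h\le\mathrm{val}_f$.

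### 2.3 Decision and approximation problems

The *policy existence problem* asks whether $\mathrm{val}_t>0$ for horizon $|\mathcal S|$. For nonnegative rewards, a *$\rho$-approximation* is a polynomial-time algorithm that outputs a time-dependent policy with performance at least $\mathrm{val}_t/\rho$. The horizon is always given in unary, so a time-dependent policy can be evaluated exactly in polynomial time.

## 3 MDPs with nonnegative rewards

### 3.1 An approximation algorithm

**Theorem 3.1** *Fix $d\ge1$ and $\varepsilon>0$. There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Given an MDP of deficiency $d$ with nonnegative rewards and a unary horizon $H$, it outputs a time-dependent policy with performance at least $\mathrm{val}_f/(CH^{d+\varepsilon})$.*

Informally, the agent bets in advance on which member of each class it will meet at each time. Most trajectories of $\pi^*$ lose such a bet. We show that they win often enough after suitable cycles have been cut out.

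In this subsection, implied constants depend only on $d$ and $\varepsilon$. Put
$$L=\lceil 2d/\varepsilon\rceil,\qquad B=\max\{2,\lceil H^{1/L}\rceil\}.$$
Then $H\le B^L$ and $B^{dL+u}=O(H^{d+\varepsilon})$.

A *schedule* $\chi$ selects a state $\chi(\omega,i)\in o^{-1}(\omega)$ for every observation $\omega$ and time $i$. The selected states are *allowed* at time $i$. In particular, visible states are always allowed. Set $W_\chi(s,i)=0$ if $i=H+1$ or if $s$ is not allowed at time $i$. Otherwise set
$$W_\chi(s,i)=\max_{a}\Big(r(s,a)+\sum_{s'}t(s,a,s')\,W_\chi(s',i+1)\Big).$$
Let $\pi_\chi(\omega,i)$ be a maximizing action for the state $\chi(\omega,i)$. Since rewards are nonnegative, backward induction shows that $\pi_\chi$ has performance at least $W_\chi(s_0,1)$.

We search a small family of schedules. Fix a $2u$-wise independent family of $H^{O(1)}$ functions $f:\{0,\dots,H\}\to\{0,1\}$. A standard choice is one bit of the polynomials of degree less than $2u$ over a field of characteristic two (cf. [1]). A *mask of width* $\Delta\le B^L$ is a function
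$$i\mapsto f\big(\lfloor(i+\delta)/\Delta\rfloor\big),\qquad 0\le\delta<\Delta .$$
It is constant on blocks of $\Delta$ consecutive times.

Two schedules can be *spliced* in two ways. We may use the first on a chosen set of classes and the second on the other classes. Or we may use the first when a chosen mask is 0 and the second when it is 1. Let $\mathcal X$ consist of the schedules obtained from at most $u$ time-independent schedules by repeated splicing. It can be listed in polynomial time.

```
input M, H
for all χ ∈ X do
  compute W_χ and π_χ by backward induction
end
output a policy π_χ for which W_χ(s_0, 1) is largest
```

Cycles must be cut without knowledge of the future. An *editor* marks each position $\tau$ of a trajectory as *kept* or *skipped*, as a function of $\sigma_1\dots\sigma_\tau$ only. Suppose that it keeps the positions $\tau_1<\dots<\tau_m$ of $\theta=\sigma_1\dots\sigma_T$. We say that the editor and a schedule *serve* $\theta$ if

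- **(S1)** position $T$ is kept, $\sigma_{\tau_1}=s_0$, and $\sigma_{\tau_{i+1}}=\sigma_{\tau_i+1}$ for all $i<m$; and
- **(S2)** $\sigma_{\tau_i}$ is allowed at time $i$, its *edited time*, for all $i\le m$.

Let $\mu(\theta)$ be the probability that the process under $\pi^*$ begins with $\theta$, multiplied by $r(\sigma_T,\pi^*(\sigma_T,T))$. Then $\mathrm{val}_f=\sum_\theta\mu(\theta)$.

**Lemma 3.2** *For every editor and every schedule $\chi$, the served trajectories satisfy $\sum\mu(\theta)\le W_\chi(s_0,1)$.*

**Proof** Consider a prefix $\sigma_1\dots\sigma_\tau$. Let $i-1$ positions before $\tau$ be kept. Let $s$ be the state following the last of them, or $s_0$ if there is none. Continue the process under $\pi^*$, and let $V$ be the expected reward earned at those times $T\ge\tau$ for which $\sigma_1\dots\sigma_T$ is served. We show $V\le W_\chi(s,i)$ by downward induction on $\tau$. For $\tau=H+1$ we have $V=0$.

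If $\tau$ is skipped, its reward does not count and $(s,i)$ is unchanged, so the induction hypothesis applies. If $\tau$ is kept, but $\sigma_\tau\ne s$ or $s$ is not allowed at time $i$, then $V=0$. In the remaining case, with $a=\pi^*(s,\tau)$,
$$V\le r(s,a)+\sum_{s'}t(s,a,s')\,W_\chi(s',i+1)\le W_\chi(s,i).$$
The case $\tau=1$ is the lemma. ■

**Lemma 3.3** *There are $O(1)$ plans, each specifying a random editor and an independent random schedule from $\mathcal X$, such that every trajectory is served with probability $\Omega(B^{-dL-u})$ under some plan.*

**Proof** Fix a trajectory, and let $w$ be the word formed by its aliased states. If $w$ is empty, keep every position and use any schedule. Otherwise we find a few well-mixed factors of $w$, choose a route through them, and let the editor keep one short stretch for each step of the route.

*Regular factors.* An *edge* is a pair in $U\times U$. It occurs wherever its two letters are consecutive. The *profile* $\Pi_v$ of a factor $v$ gives the number of occurrences of each edge in $v$, rounded down to one of $0,1,B,\dots,B^{L-1}$.

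A *$\Pi$-scan* starts at a letter and ends at the first letter by which every edge $e$ has occurred at least $\Pi(e)$ times since the start. A consecutive scan starts at the letter where the previous one ended. Call $v$ *regular* if $u$ consecutive $\Pi_v$-scans from its first letter end inside $v$. A single letter is regular.

**Claim 1** *The word $w$ has regular factors $v_1,\dots,v_g$, in this order, with pairwise disjoint alphabets $Z_1,\dots,Z_g$, such that:*

- *$w$ begins with a letter of $Z_1$ and ends with $v_g$;*
- *for $j<g$, the letter after $v_j$ lies in $Z_{j+1}$;*
- *the start of each $v_j$ is reached from the start of $w$ by $O(1)$ consecutive scans.*

If a nonempty word $v$ is not regular, perform as many consecutive $\Pi_v$-scans as end inside it. There are fewer than $u$. The suffix starting where the last one ends contains some edge $e$ fewer than $\Pi_v(e)$ times. Its profile is therefore nowhere larger than $\Pi_v$ and somewhere smaller. After at most $u^2L$ repetitions we reach a regular suffix.

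Apply this to $w$, and let $Z$ be the alphabet of the suffix found. Cut $w$ just before its first letter from $Z$, and repeat with the remaining prefix until that prefix is empty. This yields $v_g,\dots,v_1$. □

*Clusters.* For $0\le x\le L$, consider the graph on $Z_j$ whose edges are those with $\Pi_{v_j}(e)\ge B^x$. Its strongly connected components are the *clusters of level $x$*. Clusters are nested, and those of level $L$ are singletons. The set $Z_j$ is itself a cluster of level 0, because each of the first two scans of $v_j$ contains every edge of $v_j$. We add $Z_1\cup\dots\cup Z_g$ as the *root* cluster, of level $-1$.

**Claim 2** *The factor $v_j$ leaves a cluster of level $x\ge0$ only $O(B^x)$ times.*

Call an edge *heavy* if it occurs at least $B^x$ times in $v_j$. It suffices to bound the occurrences of a heavy edge $(a,b)$ that leaves the cluster. The set of letters reachable from $b$ by heavy edges does not contain $a$. No heavy edge leaves this set, so $v_j$ leaves it at most $u^2B^x$ times, and enters it at most once more. Each occurrence of $(a,b)$ enters it. □

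*The route.* Any two letters of a cluster $D$ of level $x\ge0$ are joined by a simple path in $D$ with two properties.

- **(R1)** The letters of the path that lie in any one cluster are consecutive on the path.
- **(R2)** If $\ell$ is the highest level at which the ends of a path edge $e$ share a cluster, then $\Pi_{v_j}(e)\ge B^\ell$.

This follows by downward induction on $x$. Contract the clusters of level $x+1$ in $D$, take a simple path through them along edges with $\Pi_{v_j}(e)\ge B^x$, and apply the induction hypothesis inside each.

In each $Z_j$ take such a path ending at the last letter of $v_j$. It starts at the letter after $v_{j-1}$, or at the first letter of $w$ if $j=1$. The concatenation of these paths is the *route* $a_1,\dots,a_q$, where $q\le u$. Let $a_{q+1}$ be an end marker following $w$, and put $e_i=(a_i,a_{i+1})$.

Let $\ell_i$ be the highest level at which $a_i$ and $a_{i+1}$ share a cluster, with $\ell_q=-1$. Let $y_i$ be the least level greater than $\ell_i$ at which the cluster of $a_i$ is clean, and call this cluster $K_i$. Then $0\le y_i\le L$ and $a_{i+1}\notin K_i$.

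The *plan* records the scans of Claim 1, the profiles $\Pi_{v_j}$, the alphabets $Z_j$ and the route. There are $O(1)$ possible plans. The random editor and the random schedule below are defined from the plan alone.

*The editor.* Split $v_j$ into $u+1$ *windows*. The first $u$ are its scans, each without its final letter, and the last is the rest of $v_j$. An occurrence of an edge belongs to the window containing its first letter. Assign the route edges inside $Z_j$, in order, to distinct windows among the first $u$. Assign the route edge leaving $Z_j$ to the last window. By (R2) and the choice of the route, $e_i$ occurs at least $B^{\ell_i}$ times in its window.

Divide the positions of the trajectory into at most $B^{y_i}$ intervals of length $B^{L-y_i}$. A *chunk* for $e_i$ is a maximal run of consecutive letters of its window that lie in $K_i$ and whose positions lie in one interval. By Claim 2 there are at most $C'B^{y_i}$ chunks, for an integer constant $C'$. Since $a_{i+1}\notin K_i$, the occurrences of $e_i$ in the window start at the last letters of distinct chunks. Call these chunks *good*.

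For each $i$, the editor independently picks a uniform chunk number in $[C'B^{y_i}]$. It keeps all positions before the first aliased state. In *move $i$* it waits for the first $a_i$ in the chosen chunk. From there it keeps all positions before the next aliased state outside $K_i$, or up to the end if there is none. It skips everything else. Scans, windows and chunks can all be recognized while the trajectory is read, so this is an editor.

All chosen chunks are good with probability
$$\Omega\Big(\prod_{i=1}^{q}B^{-(y_i-\ell_i)}\Big).\tag{2}$$
Fix such a choice. Then move $i$ starts in state $a_i$ and stops just before an occurrence of $a_{i+1}$, and the moves follow one another without overlap. Hence (S1) holds. Moreover, the aliased states kept by move $i$ belong to $K_i$, and their edited times lie in an interval of length $B^{L-y_i}$.

*The schedule.* The *children* $D_1,D_2,\dots$ of a cluster $D$ are its subclusters of the next level that meet the route, in route order. Each $e_i$ with $i<q$ leads from a child $D_{h-1}$ to the child $D_h$ of a cluster of level $\ell_i$. Call $i$ a *switch* if $o(D_h)$ meets $o(D_1\cup\dots\cup D_{h-1})$.

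A schedule is *right for* a set of letters if it allows, at their edited times, the aliased states kept by all moves $i$ with $a_i$ in that set. We build a random schedule for the root recursively, and stop the recursion at clean clusters of level at least 0. If the recursion reaches a cluster $D$ of level $x$, then no cluster above it of level at least 0 is clean. Hence $a_i\in D$ implies $y_i\ge x$ and $K_i\subseteq D$.

Where the recursion stops, take a time-independent schedule that allows all of $D$. It is right for $D$. At every other cluster, combine the schedules of the children from left to right. Suppose that $\chi'$ is right for $D_1\cup\dots\cup D_{h-1}$, that $\chi''$ is right for $D_h$, and that $e_i$ enters $D_h$.

- If $i$ is not a switch, use $\chi''$ on the classes meeting $D_h$ and $\chi'$ on the others. The result is right for the union.
- If $i$ is a switch, splice with a fresh random mask of width $\Delta=B^{L-1-\ell_i}$. With probability $1/\Delta$, a block of the mask begins at the first edited time of move $i+1$. Then no block is needed by both schedules. The relevant times lie in at most $u$ intervals of length at most $\Delta$, and hence in at most $2u$ blocks. With probability at least $2^{-2u}$, each of these blocks selects the schedule it needs.

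The recursion has at most $u$ leaves, so the resulting schedule lies in $\mathcal X$. It satisfies (S2) with probability
$$\Omega\Big(\prod_{i\text{ switch}}B^{-(L-1-\ell_i)}\Big).\tag{3}$$

It remains to see that the editor and the schedule draw on one common budget.

**Claim 3** *For $0\le x<L$,*
$$\#\{i:\ i\text{ is a switch and }\ell_i<x\}+\#\{i:\ \ell_i<x<y_i\}\le d .$$

By (1) and monotonicity, $\operatorname{def}(D)$ is at least the sum of $\operatorname{def}$ over the children of $D$, plus the number of switches between them. The root has $\operatorname{def}\le d$. By induction on $x$,
$$\#\{i:\ i\text{ is a switch and }\ell_i<x\}+\sum_D\operatorname{def}(D)\le d,$$
where $D$ ranges over the clusters of level $x$ that meet the route. If $\ell_i<x<y_i$, then the cluster of $a_i$ at level $x$ is not clean, and by (R1) the letter $a_i$ is its last one on the route. Different such $i$ therefore give different clusters with $\operatorname{def}\ge1$. □

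Summing Claim 3 over $x$ gives
$$\sum_{i\text{ switch}}(L-1-\ell_i)+\sum_{i=1}^q(y_i-\ell_i-1)\le dL .$$
So the product of (2) and (3) is $\Omega(B^{-dL-u})$. ■

**Proof of Theorem 3.1** Choose a plan uniformly at random, and then its editor and schedule. By Lemma 3.3, each trajectory is served with probability $\Omega(H^{-d-\varepsilon})$. By Lemma 3.2, the expectation of $W_\chi(s_0,1)$ is $\Omega(H^{-d-\varepsilon})\cdot\mathrm{val}_f$. The algorithm takes the maximum over $\mathcal X$. ■

### 3.2 A gap construction

**Theorem 3.4** *Fix a shape with $k\ge1$ classes and $u$ aliased states. There is an integer $\kappa$ with the following property. Let $\phi$ be a 3CNF formula of length $|\phi|\ge2$, let $b=|\phi|^\kappa$, let $H\ge b$, and let $\eta=1/(2H)$. In polynomial time one can construct an MDP $M(\phi,H)$ of that shape, with at most $b$ states, $u$ actions and rewards in $\{0,1\}$, such that for horizon $H$:*

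1. *if $\phi$ is satisfiable, then $\mathrm{val}_t\ge\eta^{u-1}H^u/b$;*
2. *if $\phi$ is unsatisfiable, then $\mathrm{val}_t\le\eta^{u-1}H^k\,b$;*
3. *in both cases, $\mathrm{val}_h\ge\eta^{u-1}H^u/b$.*

*If $H$ is a power of two, all probabilities are binary fractions with $O(\log H)$ bits.*

Informally, the MDP is a chain of $u$ loops, each passing through one aliased state. A loop that is kept alive contributes a factor of about $H$. Loops of the same class need different actions, so they compete for time slots. They can share the slots if $\phi$ is satisfiable. Otherwise only one loop per class can run at a time.

The agent may shift one loop against another, and the next lemma makes such shifts useless. A *demand* is a nonempty set of slots.

**Lemma 3.5** *For fixed $u\ge2$, one can compute from $\phi$ in polynomial time a number $Q\ge8$ divisible by 4 and lists $\mathcal D_1,\dots,\mathcal D_u$ of demands in $[Q]$ with the following properties. Put $R=3Q/4$. Say that a function $g$ into $[u]$ **supplies $j$ at $\alpha$** if every $D\in\mathcal D_j$ contains a slot $p$ with $g(\alpha+p)=j$.*

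- *(a) If $\phi$ is satisfiable, some $g:[Q]\to[u]$ supplies every $j$ at 0.*
- *(b) If $\phi$ is unsatisfiable, and $g$ supplies $j$ at $\alpha$ and $j'\ne j$ at $\beta$, then $|\alpha-\beta|>R$.*
- *(c) Each $\mathcal D_j$ contains a demand $\{p\}$ with $Q/4\le p\le Q/3$.*

**Proof** Begin with a separate block of slots for each pair $j<j'$, with one slot per literal. Using this block, put the demand $\{x,\neg x\}$ into $\mathcal D_j$ for every variable $x$, and put every clause into $\mathcal D_{j'}$.

All further slots carry labels from $[u]$. A slot $p$ with label $j$ contributes the demand $\{p\}$ to $\mathcal D_j$. The labels first list all words of length $u^2+1$ over $[u]$, and then the word $1^u2^u\cdots u^u$. Let $Q_0\ge3u$ be the number of slots so far. Append $3Q_0$ slots labelled periodically $1,2,\dots,u,1,2,\dots$. Thus $Q=4Q_0$ and $R=3Q_0$.

The first $u$ periodic slots give (c). For (a), fix a satisfying assignment. Give each labelled slot its label. In the block of $j<j'$, give the false literals to $j$ and the true literals to $j'$.

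For (b), first let $\alpha=\beta$, and assume $j<j'$. In the block of this pair, every variable has a literal given to $j$. Make one such literal false for each variable. Every clause contains a literal given to $j'$, which is then true. So $\phi$ is satisfiable, a contradiction.

By symmetry it remains to exclude $\beta=\alpha+\delta$ with $0<\delta\le R$, for arbitrary $j\ne j'$. It suffices to find a slot $p$ labelled $j'$ such that $p+\delta$ is labelled $j$, for then $g(\beta+p)$ equals both $j'$ and $j$. If $\delta\le u^2$, one of the listed words contains such a pair. If $\delta>u^2$, shifting the run $(j')^u$ in $1^u2^u\cdots u^u$ by $\delta$ gives $u$ consecutive slots of the periodic part, and one of them is labelled $j$. ■

**Proof of Theorem 3.4** Repeat demands until all lists have the same length $m$, a power of two that is polynomial in $|\phi|$. *Loop $j$*, for $j\in[u]$, has the states
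$$z_j,\qquad (j,D,p),\qquad h_j,\qquad w_{j,p}\qquad(D\in\mathcal D_j,\ p\in[Q]).$$
There is also an absorbing state $F$. Split $h_1,\dots,h_u$ into consecutive groups of the prescribed sizes. These are the classes, and all other states are visible.

The initial state is $z_1$, and $\mathcal A=[u]$. Every action in $z_u$ earns 1, and all other rewards are 0. The transitions are as follows.

- From $z_j$, the process goes with probability $1-\eta$ to $(j,D,1)$, for a uniform entry $D$ of $\mathcal D_j$. With probability $\eta$ it goes to $(j+1,D,1)$, for a uniform entry $D$ of $\mathcal D_{j+1}$, or to $F$ if $j=u$.
- From $(j,D,p)$, action 1 leads to $h_j$ if $p\in D$. In all other cases the process goes to $(j,D,p+1)$, or to $F$ if $p=Q$.
- From $h_j$, action $j$ leads to $w_{j,1}$. Other actions lead to $F$.
- From $w_{j,p}$, action 1 leads to $z_j$. Other actions lead to $w_{j,p+1}$, or to $F$ if $p=Q$.

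A *round* starts in a state $z_j$ and ends at the next such state or in $F$. A round that starts at time $\tau$ and uses slot $p$ is in an aliased state at time $\tau+p+1$. If it survives, it lasts between $p+3$ and $p+Q+2$ steps. Every round ends within $G=2Q+2$ steps.

*Parts 1 and 3.* Let $\phi$ be satisfiable, and take $g$ from Lemma 3.5(a). In $(j,D,p)$, play 1 exactly if $g(p)=j$. For every $\tau\equiv1\pmod{Q+3}$, play $g(p)$ in all classes at time $\tau+p+1$. In the states $w_{j,p}$, play 1 exactly at the times $\tau+Q+2$.

Then every round lasts $Q+3$ steps, except that the process may fall from $z_u$ to $F$. After $i$ rounds it is in $z_u$ with probability $\binom{i}{u-1}\eta^{u-1}(1-\eta)^{i-u+1}$. Since $(1-\eta)^H\ge1/2$, the performance is at least
$$\frac{\eta^{u-1}}{2}\binom{\lceil H/(Q+3)\rceil}{u}\ \ge\ \frac{\eta^{u-1}}{2}\Big(\frac{H}{u(Q+3)}\Big)^u ,$$
provided $H\ge u(Q+3)$. This gives part 1 for large $\kappa$.

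A history-dependent policy achieves the same for every $\phi$. It uses any slot of the demand, and reads the correct action for $h_j$ off the previous observation. This gives part 3.

*Part 2.* Let $\phi$ be unsatisfiable. Fix a time-dependent policy $\pi$, extended arbitrarily beyond time $H$. The *isolated loop $j$* is loop $j$ run under $\pi$ with $\eta$ replaced by 0. Let $q_j(\tau,\tau')$ be the probability that it is in $z_j$ at time $\tau'$ when started there at time $\tau$.

Sum over the times $\tau_1,\dots,\tau_{u-1}$ at which the process changes loops and the time $\tau_u$ of a reward. This bounds the performance of $\pi$ by
$$\eta^{u-1}\sum_{1=\tau_0\le\tau_1\le\dots\le\tau_u\le H}\ \prod_{j=1}^uq_j(\tau_{j-1},\tau_j).\tag{4}$$

An *epoch* is an interval $[e,e+4G]$ with $e\equiv1\pmod{4G}$. Put $\gamma=m^{-17}$. An epoch is *lossy for $j$* if the isolated loop $j$, started in any of its states at time $e$, reaches $F$ by time $e+4G$ with probability at least $\gamma$.

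**Claim 4** *If $h_j\ne h_{j'}$ have the same observation $\omega$, then every epoch is lossy for $j$ or for $j'$.*

Put $g(i)=\pi(\omega,i+1)$. Call $\tau$ *safe for $j$* if $g$ supplies $j$ at $\tau$, and likewise for $j'$. A round of an isolated loop that starts at an unsafe time draws an unsupplied demand with probability at least $1/m$, and then ends in $F$.

Suppose that no time in $[e+G,e+2G]$ is safe for $j'$. Loop $j'$ either reaches $F$ by the end of this interval or starts a round in it. So the epoch is lossy for $j'$.

Otherwise let $\beta\in[e+G,e+2G]$ be safe for $j'$. By Lemma 3.5(b), no time in $Y=[\beta-R,\beta+R]$ is safe for $j$. By time $e+G\le\beta$, loop $j$ has reached $F$ or started a round.

Consider rounds that draw the demand of Lemma 3.5(c). Such a round ends in $F$, or lasts at least $Q/4+3$ and at most $4Q/3+2\le2R+1$ steps. It therefore cannot jump over $Y$, and sixteen such rounds last longer than $2G$. Hence, with probability at least $m^{-16}$, loop $j$ reaches $F$ or starts a round in $Y$. With probability at least $m^{-17}$, it is in $F$ by time $\beta+R+G\le e+4G$. □

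**Claim 5** *Let $\{h_{a+1},\dots,h_{a+c}\}$ be a class, and fix $\tau_a\le\tau_{a+c}$. Summing over the ordered inner times $\tau_{a+1},\dots,\tau_{a+c-1}$ between them,*
$$\sum\ \prod_{j=a+1}^{a+c}q_j(\tau_{j-1},\tau_j)=O(G^{c-1}\gamma^{-c}).$$

The *penalty* of a tuple of inner times is the number of pairs $(j,E)$ such that $a<j\le a+c$ and $E\subseteq[\tau_{j-1},\tau_j]$ is an epoch that is lossy for $j$. By the Markov property, a tuple with penalty $N$ contributes at most $(1-\gamma)^N$.

Let $\tau$ and $\tau'$ be tuples with penalty at most $N$, and suppose $\tau_j<\tau'_j$. At most $2c$ epochs have an inner time of either tuple in their interior. Every other epoch within $[\tau_j,\tau'_j]$ lies in $[\tau_{i-1},\tau_i]$ for some $i>j$, and in $[\tau'_{i'-1},\tau'_{i'}]$ for some $i'\le j$. By Claim 4 it adds to one of the two penalties.

So at most $2N+2c$ epochs fit into $[\tau_j,\tau'_j]$, and $\tau'_j-\tau_j\le4G(2N+2c+2)$. Consequently only $O\big(((N+1)G)^{c-1}\big)$ tuples have penalty at most $N$. The claim follows from $\sum_{N\ge0}(N+1)^{c-1}(1-\gamma)^N=O(\gamma^{-c})$. □

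In (4), there are at most $H^k$ choices for the times that end the $k$ classes. Apply Claim 5 to each class. The performance is then $O(\eta^{u-1}H^kG^{d}\gamma^{-u})$, with a constant that depends only on the shape. Since $G$ and $1/\gamma$ are polynomial in $|\phi|$, part 2 holds for large $\kappa$. ■

The two constructions also determine, without any complexity assumption, how much an agent can lose by having no memory beyond a clock.

**Theorem 3.6** *Fix a shape of deficiency $d\ge1$. Over all MDPs of this shape with nonnegative rewards and $\mathrm{val}_f>0$, the suprema of $\mathrm{val}_h/\mathrm{val}_t$ and of $\mathrm{val}_f/\mathrm{val}_t$ for horizon $H$ are both $\Omega(H^d)$, and both $O(H^{d+\varepsilon})$ for every $\varepsilon>0$.*

**Proof** The upper bound is Theorem 3.1. For the lower bound, apply parts 2 and 3 of Theorem 3.4 to one fixed unsatisfiable formula. ■

## 4 MDPs with unrestricted rewards

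For deficiency 0, time-dependent policy existence is in P. The NP-completeness in [5, Theorem 4.11] sets in with the first pair of aliased states.

**Theorem 4.1** *For every fixed shape of deficiency $d\ge1$, the time-dependent $|\mathcal S|$-horizon policy existence problem with unrestricted rewards is NP-complete. For $d=1$ this holds with two actions.*

**Proof** A policy can be guessed and evaluated, so the problem is in NP.

For hardness, let $H$ be the least power of two greater than $b^2$. Pad $M(\phi,H)$ with unreachable visible states until it has $H$ states, and multiply its rewards by $(2H)^{u-1}$. Add a visible initial state that earns $-bH^k$ and leads to $z_1$. The number of states and the horizon are now both $H+1$.

By Theorem 3.4, $\mathrm{val}_t\le0$ if $\phi$ is unsatisfiable, and $\mathrm{val}_t\ge H^u/b-bH^k>0$ otherwise. For $d=1$ there are $u=2$ actions. ■

## 5 Nonapproximability

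**Theorem 5.1** *Fix a shape of deficiency $d\ge1$ and $0<\varepsilon\le1$. Consider time-dependent policies for MDPs of this shape with nonnegative rewards and horizon $|\mathcal S|$.*

1. *There is an $|\mathcal S|^{d+\varepsilon}$-approximation.*
2. *There is no $|\mathcal S|^{d-\varepsilon}$-approximation unless* P = NP, *even for rewards in $\{0,1\}$ and at most $2d$ actions.*

**Proof** For part 1, apply Theorem 3.1 with $\varepsilon/2$. This suffices when $|\mathcal S|^{\varepsilon/2}\ge C$. Otherwise $|\mathcal S|$ is bounded by a constant, and all policies can be tried.

For part 2, let $H$ be the least power of two with $H^\varepsilon>b^2$. It is polynomial in $|\phi|$. Pad $M(\phi,H)$ with unreachable visible states so that $|\mathcal S|=H$. If $\phi$ is satisfiable, an $H^{d-\varepsilon}$-approximation outputs a policy with performance at least
$$\eta^{u-1}H^{k+\varepsilon}/b\ >\ \eta^{u-1}H^k\,b .$$
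If $\phi$ is unsatisfiable, no policy exceeds the right-hand side. Evaluating the output therefore decides 3SAT in polynomial time. ■
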